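\documentclass[sigconf,nonacm]{acmart}

\usepackage{mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\xhdr}[1]{\vspace{1.0mm}\noindent{{\bf #1.}}\hspace{0.5mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Poly}{\mathcal{P}}
\DeclareMathOperator{\E}{\mathrm{E}}

\begin{document}

\title{Separating Feature Context Effects from Confounding with Large Choice Sets of Varying Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Context effects, in which the available options change what a chooser values, are often learned from data in which the options were picked to suit the chooser. In general, these two directions of influence cannot be told apart. We show that variation in the size of large choice sets separates them, using one choice per person, no covariates, and no access to the recommender. We assume logit choosers with individual tastes and $d$ bounded, continuous item features.

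Suppose that tastes are sub-Gaussian, that each chooser's items are drawn i.i.d.\ from a uniformly bounded density that may depend arbitrarily on their tastes, and that set size is unbounded and independent of the chooser. Then the context matrix of the linear context logit is identified, as is the distribution of tastes. If the densities are positive, nonlinear and relational effects of any finite order on the preference coefficients are identified up to a constant.

We also determine the minimax error for the context matrix given $n$ choices at each of two polynomially related set sizes, the smaller being $k$. The error is taken over all populations with bounded preferences in which tastes and mean item features have the same cross-moment at both sizes. For $d\ge2$, nondegenerate choice sets, and $k\to\infty$ with $k=n^{o(1)}$, it is $\max\{n^{-1/2},\rho^{-\rho}\}^{1+o(1)}$, where $\rho=(d!\,k)^{1/d}$. Our main tool converts a single choice into an almost unbiased measurement of the chooser's preference vector.
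\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

How much a person cares about price, quality, or convenience can depend on the options in front of them. A growing line of work in machine learning aims to discover such \emph{context effects} from records of past choices~\cite{seshadri2019,tomlinson2020,zhang2026}. A particularly interpretable model is the linear context logit (LCL) of Tomlinson and Benson~\cite{tomlinson2020}. In the LCL, a chooser with tastes $\theta$ who faces a choice set $C$ acts on the preference vector $\theta+Ax_C$, where $x_C$ is the mean feature vector of the items in $C$. Each entry of $A$ says how the prevalence of one feature changes the importance of another.

To act on such a finding, we need to know that it is causal. However, choice sets usually come from search engines, recommenders, or survey designers who know something about the chooser. If people who see many luxury hotels pay less attention to price, the hotels may have changed their minds. It may also be that people who disregard price are shown luxury hotels. Tomlinson and Benson single out this ambiguity as a limitation of learning from observational data, and they trace the largest effects in one of their datasets to the way its choice sets were assigned. Later work named the problem \emph{choice set confounding} and showed that, if assignment is unrestricted, choosers with no context effects can produce any choice probabilities at all~\cite{tomlinson2021,wang2026}.

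Some restriction is therefore necessary. Existing remedies ask for additional data, such as covariates that account for the assignment, or several markets that share an assignment rule. We ask what can be done when the data contain only a choice set and a choice for each person.

\xhdr{The present work: identifying causal context effects}
We use a variable that every choice dataset records, the number of options. A recommender responds to who the chooser is, while a context effect responds to the items that happen to appear. Small sets stray further from the recommender's target than large sets do. If set size is unrelated to the chooser, the difference between two sizes reflects only the context effect.

This comparison would be easy if preference vectors were observed. Instead, we see one discrete choice, drawn from a mixture of logits whose mixing distribution can be different for every choice set. Our central observation is that one choice is enough for the purpose. By solving a linear system, we assign a \emph{score} to each item in a set, such that the expected score of the chosen item is extremely close to the chooser's preference vector. The guarantee holds conditionally on both the chooser and the set, so dependence between the two does no harm.

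We obtain the following results. All of them concern logit choosers and a fixed number $d$ of bounded, continuous features.
\begin{enumerate}
\item \emph{Measurement} (Theorem~\ref{thm:score}). Suppose preferences are bounded and each item has a bounded density given the others. Outside an event of probability $e^{-k}$, a set of $k$ items has scores with bias $\exp(-\Omega(k^{1/d}\log k))$.
\item \emph{Identifiability} (Theorem~\ref{thm:identify}). Suppose tastes are sub-Gaussian, items are i.i.d.\ from a chooser-specific and uniformly bounded density, and set size is unbounded and independent of the chooser. Then $A$ and the distribution of tastes are identified, however the density depends on the tastes. For positive densities, the same holds up to a constant for nonlinear and relational effects of any finite order. With only one set size, a softmax recommender can imitate any context matrix (Proposition~\ref{prop:one_size}).
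\item \emph{Optimal estimation} (Theorem~\ref{thm:minimax}). Take $n$ choices at each of two polynomially related sizes $k<k'$, with $d\ge 2$, bounded preferences, nondegenerate sets, $k\to\infty$, and $k=n^{o(1)}$. Assume of the confounding only that $\E[\theta x_C^T]$ is the same at both sizes. We determine the minimax error for $A$, including the constant in its exponent. In particular, error $n^{-1/2+o(1)}$ is attainable if and only if
\begin{equation}\label{eq:threshold}
k\ \ge\ \frac{1-o(1)}{d!}\left(\frac{\log n}{2\log\log n}\right)^{d}.
\end{equation}
\end{enumerate}
The estimator uses only linear algebra. It also applies without any variation in size if each person makes two choices from sets whose means differ enough (Section~\ref{sec:estimator}).

\xhdr{Additional related work}
The closest work is by Tomlinson, Ugander, and Benson~\cite{tomlinson2021}, who correct for choice set confounding with chooser covariates under ignorability assumptions. Without covariates, they cluster choosers by their choice sets to improve prediction. Wang~\cite{wang2026} assumes that choosers are rational, derives sharp bounds on counterfactual choice probabilities, and obtains point identification from multiple markets with a common assignment rule. Athey, Imbens, and Ji~\cite{athey2026} estimate causal effects using the candidates that a stochastic algorithm did not display. To our knowledge, no earlier result identifies context effects from one choice per person when both the tastes and their influence on the choice set are unobserved and nonparametric.

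In econometrics, the random coefficients logit is known to be identified when coefficients are independent of features~\cite{fox2012}, and derivatives of choice probabilities reveal weighted averages of the coefficients~\cite{chernozhukov2019}. With endogenous features, instruments generally give only set identification~\cite{chesher2013}. Lewbel~\cite{lewbel2000} also turns a discrete outcome into a linear one, using an exogenous regressor with large support.

Several of our ingredients are borrowed. Separating context from selection resembles the reflection problem for peer effects~\cite{manski1993}, and the idea of comparing group sizes comes from Graham's treatment of that problem for continuous outcomes~\cite{graham2008} (see also~\cite{rigobon2003}). Our score equations are a discrete form of the integration by parts behind average derivative estimators~\cite{stoker1986}. Li and Turner~\cite{li2018} solve similar equations to estimate the gradient of a log-density. Approximately valid moment conditions have been developed for panels, where they improve with the number of choices per person~\cite{dhaene2023,davezies2021}. Ours improve with the number of options in a single choice. Finally, pairing polynomial approximation with moment matching is a familiar strategy for estimating functionals~\cite{lepski1999,wu2016}.

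\section{Discrete Choice Background}

Each item $i$ has a feature vector $x_i$ in the cube $\X=[-1,1]^d$. Densities on $\X$ are taken relative to the uniform distribution. A choice set $C$ of size $k$ has features $x_1,\dots,x_k$ and mean $x_C=\frac1k\sum_j x_j$. Under the multinomial logit~\cite{mcfadden1974}, a chooser with \emph{preference vector} $\beta\in\R^d$ selects $i\in C$ with probability
\begin{equation}\label{eq:logit}
p_\beta(i,C)=\frac{\exp(\beta^Tx_i)}{Z_C(\beta)},\qquad Z_C(\beta)=\sum_{j\in C}\exp(\beta^Tx_j).
\end{equation}
An observation is a pair $(i,C)$.

A feature context effect~\cite{tomlinson2020} shifts the preference vector away from the chooser's \emph{tastes} $\theta$ by an amount that depends on $C$. A \emph{context function of order $m$} is a bounded, measurable, symmetric map $f\colon\X^m\to\R^d$. For $|C|\ge m$, let $f_C$ be its average over all $m$-item subsets of $C$. The chooser then acts on
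\begin{equation}\label{eq:context}
\beta=\theta+f_C.
\end{equation}
The LCL has $m=1$ and $f(x)=Ax$, and a general $f$ of order one gives the nonlinear additive model of~\cite{tomlinson2020}. Higher orders describe relations among items. With $m=2$, for instance, a feature can gain weight when the options differ widely in it, as in theories of focusing~\cite{koszegi2013}.

We write $|v|$, $|v|_1$, and $|v|_\infty$ for the Euclidean, $\ell_1$, and maximum norms of a vector, $(v)_a$ for its $a$th coordinate, and $\|A\|$ for the operator norm of a matrix. For a multi-index $\alpha$, the symbols $|\alpha|$, $\beta^\alpha$, and $\partial^\alpha$ have their usual meanings. Let $\Poly_r$ be the space of real polynomials in $d$ variables of total degree at most $r$, which has dimension $\binom{r+d}{d}$. For $h\in\Poly_r$, let $\|h\|$ be the sum of the absolute values of its coefficients. Then $|h|\le\|h\|$ on $\X$ and $\|\partial^\alpha h\|\le r^{|\alpha|}\|h\|$.

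\section{Models of Confounding}\label{sec:models}

The context function is shared by all choosers, but tastes vary from person to person and can depend on the choice set statistically. We write $\E_k$ for expectation over observations with $|C|=k$. Our first model describes a recommender that holds an arbitrary distribution of items for each chooser.

\begin{definition}\label{def:sampling}
In a \emph{sampling model}, a chooser is a random pair $(\theta,\mu)$, where $\mu$ is a distribution on $\X$ with density at most a constant $L$, and $\E\exp(c|\theta|^2)<\infty$ for some $c>0$. A size $k\ge m$ is drawn independently of $(\theta,\mu)$. The $k$ items are drawn i.i.d.\ from $\mu$, and the choice follows \eqref{eq:logit} and \eqref{eq:context}.
\end{definition}

Neither $\theta$ nor $\mu$ is observed, and their dependence is unrestricted. To see why size is informative, consider the LCL, and let $\bar x_\mu$ and $\Sigma_\mu$ be the mean and covariance of $\mu$. Then
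\begin{equation}\label{eq:idea}
\E_k[\beta x_C^T]=\E\big[(\theta+A\bar x_\mu)\bar x_\mu^T\big]+\frac1k\,A\,\E[\Sigma_\mu].
\end{equation}
All of the confounding is in the first term, which does not depend on $k$. The second term is only of order $1/k$, so we will need to measure $\beta$ with bias much smaller than that.

For estimation, we do not need the items to be i.i.d. We keep only two consequences of Definition~\ref{def:sampling}.

\begin{definition}
A random choice set of a given size is \emph{$L$-diffuse} if each $x_j$ has conditional density at most $L$ given the other items. A population is \emph{size-neutral} for sizes $k<k'$ if
\[
\E_k[\theta x_C^T]=\E_{k'}[\theta x_C^T].
\]
\end{definition}

Mixtures of $L$-diffuse distributions are $L$-diffuse, since their conditional densities are averages of those of the components. Thus sampling models have diffuse sets. So does an arbitrary deterministic recommender, if the features of its items are then perturbed independently by noise with bounded density. By the chain rule, an $L$-diffuse set of size $k$ has joint density at most $L^k$.

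\section{Measuring Preferences from One Choice}\label{sec:scores}

We would like numbers $\psi_i$, depending only on $C$, such that
\[
\sum_{i\in C}\psi_i\,p_\beta(i,C)\approx\beta^\alpha
\]
for all $\beta$ of moderate size. Multiplying by $Z_C(\beta)$ turns the right side into $\sum_i\beta^\alpha\exp(\beta^Tx_i)$, which is a sum of derivatives of the function $x\mapsto\exp(\beta^Tx)$. So we are looking for a rule of numerical differentiation, and we can ask that it be exact on polynomials.

\begin{definition}
Let $1\le|\alpha|\le r$. A \emph{degree-$r$ score for $\beta^\alpha$} on $C$ is a vector $(\psi_i)_{i\in C}$ such that
\begin{equation}\label{eq:score}
\sum_{i\in C}\psi_i\,h(x_i)=\sum_{i\in C}\partial^\alpha h(x_i)\qquad\text{for all }h\in\Poly_r.
\end{equation}
\end{definition}

\begin{example}
Let $d=1$ and $\alpha=1$, and offer three hotels with standardized prices $-1,0,1$. The degree-2 score is $(-\frac32,0,\frac32)$. The expected score of the chosen hotel is
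\[
\frac{3\sinh\beta}{1+2\cosh\beta}=\beta-\frac{\beta^3}{6}+O(\beta^5).
\]
With five hotels at $-1,-\frac12,0,\frac12,1$, the degree-4 score is
\[
\left(-\tfrac{25}{6},\ \tfrac{10}{3},\ 0,\ -\tfrac{10}{3},\ \tfrac{25}{6}\right),
\]
and its expectation is $\beta-\beta^5/240+O(\beta^7)$. At $\beta=1$, the two expectations are about $0.863$ and $0.997$.
\end{example}

In general, the bias falls factorially in the degree, and the degree can be almost as large as counting equations in \eqref{eq:score} would allow. Throughout the paper, $\kappa=4d\cdot3^d$.

\begin{theorem}\label{thm:score}
Let $1\le|\alpha|\le r$ and $|C|=k$.
\begin{enumerate}
\item[i.] Let $\psi$ be a degree-$r$ score for $\beta^\alpha$ with $\max_i|\psi_i|\le M$, where $M\ge(r+1)^{|\alpha|}$. Whenever $|\beta|_1\le R$,
\[
\Big|\sum_{i\in C}\psi_i\,p_\beta(i,C)-\beta^\alpha\Big|\le\frac{2Me^{2R}R^{r+1}}{(r+1)!}.
\]
\item[ii.] Let $C$ be $L$-diffuse, let $\binom{r+d}{d}\le(1-\varepsilon)k$ with $0<\varepsilon<1$, and set $K=\kappa(3eL)^{1/\varepsilon}$. With probability at least $1-e^{-k}$, there is a degree-$r$ score for $\beta^\alpha$ with Euclidean norm at most $k(r+1)^{|\alpha|}K^r$.
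\end{enumerate}
\end{theorem}

We prepare for the proof with two lemmas. The first says that a polynomial is rarely much smaller than its coefficients.

\begin{lemma}\label{lem:small}
Let $r\ge1$, let $h\in\Poly_r$ be nonzero, and let $X$ be uniform on $\X$. For every $\eta>0$,
\[
\Pr\big(|h(X)|\le\eta^r\|h\|\big)\le\kappa\eta.
\]
\end{lemma}

\begin{proof}
We combine two classical inequalities. Brudnyi and Ganzburg~\cite{brudnyi1973} show that if $S\subseteq\X$ has uniform measure $q>0$, then $\sup_\X|h|\le(4d/q)^r\sup_S|h|$.

V.~A.~Markov~\cite{markov1916} shows that if a univariate polynomial of degree at most $r$ is bounded by $1$ on $[-1,1]$, then each of its coefficients is bounded in absolute value by the corresponding coefficient of the Chebyshev polynomial of degree $r$ or $r-1$, according to parity. By the Chebyshev recurrence, these bounds sum to at most $3^r$. Applying them one variable at a time gives $\|h\|\le3^{dr}\sup_\X|h|$.

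Now let $S=\{x\in\X:|h(x)|\le\eta^r\|h\|\}$. If $q>0$, then $1\le(3^d\cdot4d\,\eta/q)^r$, so $q\le\kappa\eta$.
\end{proof}

The second lemma says that no polynomial is small on an entire diffuse set. Its proof is a sample compression argument~\cite{floyd1995}.

\begin{lemma}\label{lem:spread}
Under the assumptions of Theorem~\ref{thm:score}(ii), with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:spread}
\|h\|\le K^r\max_{i\in C}|h(x_i)|\qquad\text{for all }h\in\Poly_r.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\binom{r+d}{d}$, and suppose first that the items are i.i.d.\ uniform. Almost surely, arbitrary values at any $N$ of them are interpolated by a unique member of $\Poly_r$. In particular,
\[
\{h\in\Poly_r:|h(x_i)|\le1\text{ for all }i\in C\}
\]
is a bounded polytope. If \eqref{eq:spread} fails, the convex function $\|\cdot\|$ exceeds $K^r$ somewhere on this polytope, and hence at a vertex $h$. A vertex interpolates signs $\pm1$ on some set $I$ of $N$ items. At every other item, it satisfies $|h(x_j)|\le1\le K^{-r}\|h\|$.

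Fix $I$ and the signs. The interpolant is then independent of the remaining $k-N\ge\varepsilon k$ items. By Lemma~\ref{lem:small}, all of them satisfy $|h(x_j)|\le K^{-r}\|h\|$ with probability at most $(\kappa/K)^{\varepsilon k}=(3eL)^{-k}$. There are $\binom kN2^N\le3^k$ choices of $I$ and signs, so \eqref{eq:spread} fails with probability at most $(eL)^{-k}$. An $L$-diffuse set has joint density at most $L^k$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
(i) Let $T_s$ be the degree-$s$ Taylor polynomial of $e^t$, and let $\omega_s(t)=e^t-T_s(t)$. For $|t|\le R$, we have $|\omega_s(t)|\le e^RR^{s+1}/(s+1)!$. Apply \eqref{eq:score} to $h(x)=T_r(\beta^Tx)$, for which $\partial^\alpha h(x)=\beta^\alpha T_{r-|\alpha|}(\beta^Tx)$. This gives
\begin{multline*}
\sum_i\psi_i\,e^{\beta^Tx_i}-\beta^\alpha Z_C(\beta)\\
=\sum_i\psi_i\,\omega_r(\beta^Tx_i)-\beta^\alpha\sum_i\omega_{r-|\alpha|}(\beta^Tx_i).
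\end{multline*}
Since $|\beta^Tx_i|\le R$ and $|\beta^\alpha|\le R^{|\alpha|}$, the right side has absolute value at most
\[
ke^R\big(M+(r+1)^{|\alpha|}\big)\frac{R^{r+1}}{(r+1)!}.
\]
Divide by $Z_C(\beta)\ge ke^{-R}$.

(ii) Suppose \eqref{eq:spread} holds. Then $h\in\Poly_r$ is determined by its vector of values $v=(h(x_i))_{i\in C}$, and
\[
\Big|\sum_i\partial^\alpha h(x_i)\Big|\le kr^{|\alpha|}\|h\|\le kr^{|\alpha|}K^r|v|.
\]
So the right side of \eqref{eq:score} is a linear functional of $v$, defined on a subspace of $\R^k$, with norm at most $kr^{|\alpha|}K^r$. The vector that represents it is the required score.
\end{proof}

Given $r$ and $M$, the \emph{capped score} $\psi^\alpha(i,C)$ is the $i$th entry of the minimum-norm solution of \eqref{eq:score}. If there is no solution of Euclidean norm at most $M$, we call $C$ \emph{rejected} and set all of its capped scores to zero. Capped scores are functions of the observed data alone.

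\section{Identifiability under Confounding}\label{sec:identify}

We give two results. The main one shows that sampling models are identifiable when set sizes are unbounded (Theorem~\ref{thm:identify}). The other shows how confounding imitates context when all sets have the same size (Proposition~\ref{prop:one_size}).

\begin{theorem}\label{thm:identify}
Consider two sampling models with context functions $f,\tilde f$ of order $m$ and tastes $\theta,\tilde\theta$. Suppose that they produce the same distribution of $(i,C)$ and that $|C|$ has unbounded support. Then, for almost every chooser, $f-\tilde f$ is constant $\mu^{\otimes m}$-almost everywhere. Moreover:
\begin{enumerate}
\item[i.] If both models are LCLs, then $A=\tilde A$, and $\theta$ and $\tilde\theta$ have the same distribution.
\item[ii.] If, with positive probability, $\mu$ has an almost everywhere positive density, then $f-\tilde f$ equals a constant $v$ almost everywhere, and $\theta+v$ and $\tilde\theta$ have the same distribution.
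\end{enumerate}
\end{theorem}

The constant in (ii) is unavoidable, since it can be moved between the two terms of \eqref{eq:context}. In case (i), the data determine $\E[p_{\theta+Ax_C}(i,C)]$ for every fixed set $C$. These are the choice probabilities we would see if $C$ were assigned in a randomized experiment.

We call a sequence indexed by $k$ \emph{negligible} if it tends to zero faster than every power of $1/k$. Here $k$ ranges over the sizes that occur. The proof needs one more lemma.

\begin{lemma}\label{lem:moments}
In the setting of Theorem~\ref{thm:identify}, let $\beta$ and $\tilde\beta$ be the preference vectors of the two models. For every multi-index $\alpha$ and every bounded measurable function $G$ of the choice set,
\[
\E_k[\beta^\alpha G(C)]-\E_k[\tilde\beta^\alpha G(C)]
\]
is negligible.
\end{lemma}

\begin{proof}
For $\alpha=0$ the difference is zero. Otherwise, take an $L$ that is valid for both models, let $\varepsilon=1/2$, and let $r$ be the largest integer with $\binom{r+d}{d}\le k/2$. Then $r=\Theta(k^{1/d})$. Use the cap $M=k(r+1)^{|\alpha|}K^r=e^{O(r)}$. The two models agree on $\E_k[\psi^\alpha(i,C)G(C)]$, so it is enough to show that in each model
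\[
\E_k\Big|\sum_i\psi^\alpha(i,C)\,p_\beta(i,C)-\beta^\alpha\Big|
\]
is negligible.

Set $R=r^{3/4}$. If $C$ is not rejected and $|\beta|_1\le R$, Theorem~\ref{thm:score}(i) bounds the integrand by $\exp(-(\frac14-o(1))r\log r)$. Since $f$ is bounded and $\theta$ is independent of the size, $\beta$ is sub-Gaussian uniformly in $k$. Hence $|\beta|_1>R$ has probability $O(\exp(-cr^{3/2}))$ for some $c>0$. Rejection has probability at most $e^{-k}$.

On the union of these two events, the contribution of $|\beta^\alpha|$ is negligible by the Cauchy--Schwarz inequality. The scores vanish on rejected sets, so their contribution is at most $M\cdot O(\exp(-cr^{3/2}))$, which is also negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
Let $g=f-\tilde f$ and $\bar g(\mu)=\int g\,d\mu^{\otimes m}$. Given the chooser, $g_C$ has mean $\bar g(\mu)$ at every size. In the first model, therefore,
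\[
\E_k[\beta^Tg_C]=\E[\theta^T\bar g(\mu)]+\E_k[f_C^Tg_C],
\]
where the first term does not depend on $k$. The second model satisfies the analogous identity, and $C$ has the same distribution in both. Subtracting and applying Lemma~\ref{lem:moments} to each coordinate, we find a constant $c_0$ such that
\begin{equation}\label{eq:flat}
\E_k|g_C|^2-c_0\quad\text{is negligible.}
\end{equation}

Let $V_k(\mu)$ be the sum of the variances of the coordinates of $g_C$, given $\mu$ and $|C|=k$. Then
\[
\E_k|g_C|^2=\E|\bar g(\mu)|^2+\E V_k(\mu).
\]
Given $\mu$, the vector $g_C$ is a U-statistic. Hoeffding's variance formula and bounds~\cite{hoeffding1948} give
\[
\binom km^{-1}V_m(\mu)\le V_k(\mu)\le\frac mk\,V_m(\mu).
\]
The upper bound shows that $\E V_k(\mu)\to0$. By \eqref{eq:flat}, we then have $c_0=\E|\bar g(\mu)|^2$, so $\E V_k(\mu)$ is negligible. The lower bound now gives $\E V_m(\mu)\le k^m\E V_k(\mu)\to0$. Thus $V_m(\mu)=0$ almost surely, which says that $g$ is constant $\mu^{\otimes m}$-almost everywhere.

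In case (i), $(A-\tilde A)x$ is constant on a set of positive volume, so $A=\tilde A$. In case (ii), $g$ equals a constant $v$ almost everywhere, and we move $v$ from $f$ to $\theta$. In both cases, we may now assume that $f_C=\tilde f_C$ almost surely.

Expand $\theta^\alpha=(\beta-f_C)^\alpha$ as a polynomial in $\beta$ whose coefficients are bounded functions of $C$. By Lemma~\ref{lem:moments}, $\E_k\theta^\alpha-\E_k\tilde\theta^\alpha$ is negligible. It does not depend on $k$, so it is zero. A sub-Gaussian distribution is determined by its moments, which completes the proof.
\end{proof}

Large sets alone do not suffice. Define the \emph{softmax recommender} $\mu_z$ to have density $e^{z^Tx}/\Lambda(z)$ on $\X$, where $z\in\R^d$ and $\Lambda(z)\ge1$ is the normalizing constant.

\begin{proposition}\label{prop:one_size}
Fix any size $k$ and any matrix $A$. There are two populations with i.i.d.\ softmax recommenders that produce the same distribution of $(i,C)$ on sets of size $k$, where the first has no context effect and the second has context matrix $A$ and no confounding. They can be modified to have bounded tastes and densities at most $e^{2d}$, at the cost of total variation distance at most $6de^{-k/2}$ between the two distributions.
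\end{proposition}

\begin{proof}
We use the Hubbard--Stratonovich transformation~\cite{hubbard1959}. In both populations, let $z$ have Lebesgue density proportional to $\Lambda(z)^ke^{-k|z|^2/2}$, and draw the items from $\mu_z$. The joint density of $(z,C)$ is proportional to $\exp(kz^Tx_C-k|z|^2/2)$, so $z$ is distributed as $N(x_C,I/k)$ given $C$.

In the first population, let $\beta=\theta=Az$. In the second, let $\theta=A\xi$ for an independent $\xi\sim N(0,I/k)$, and let $\beta=\theta+Ax_C$. In both, $\beta$ is distributed as $N(Ax_C,AA^T/k)$ given $C$, so the observations have the same distribution.

Finally, condition both populations on $|z|_\infty\le2$, and the second also on $|\xi|_\infty\le1$. Each of these three conditions fails with probability at most $2de^{-k/2}$.
\end{proof}

The distribution of $z$ in this construction is tuned to $k$. Theorem~\ref{thm:identify} shows that no sampling model can keep up such an imitation at all sizes.

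\section{Estimation}\label{sec:estimation}

We now turn to estimating the LCL from finitely many choices and only two set sizes. We first give an estimator with a finite-sample guarantee, and then show that its error has the best possible exponent.

\subsection{A Moment Estimator}\label{sec:estimator}

Suppose the data consist of $n$ i.i.d.\ pairs of observations $(i_t,C_t)$, $t=1,2$, with preference vectors $\beta_t=\theta_t+Ax_{C_t}$. Each observation comes with an observed weight $W_t\in[-2,2]^d$, and $i_t$ follows \eqref{eq:logit} given $(\beta_t,C_t,W_t)$. We require that
\begin{equation}\label{eq:moment}
\sum_{t}\E[\theta_tW_t^T]=0\quad\text{and that}\quad\Delta=\sum_t\E[x_{C_t}W_t^T]
\end{equation}
is invertible. There are two natural ways to meet the first requirement.

\xhdr{Two sizes}
Pair an observation of size $k$ with an independent observation of size $k'$, and let $W_1=x_{C_1}$ and $W_2=-x_{C_2}$. The first requirement is then size neutrality, and
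\begin{equation}\label{eq:delta}
\Delta=\E_k[x_Cx_C^T]-\E_{k'}[x_Cx_C^T].
\end{equation}

\xhdr{Two choices}
If one person makes both choices, then $\theta_1=\theta_2$, and any weights with $W_2=-W_1$ meet the first requirement. Set sizes play no role in it. We can take $W_1=x_{C_1}-x_{C_2}$ if the second set does not react to the first choice. If it does react, we can take $W_1=x_{C_1}$, as in linear dynamic panels~\cite{anderson1981}.

\smallskip
Algorithm~\ref{alg:estimator} is the linear instrumental variables estimator with scores in place of the unobserved $\beta_t$. Its main cost is solving, for each choice set, $d$ linear systems with at most $|C|$ equations and unknowns.

\begin{algorithm}[tb]
\caption{Estimating the context matrix from scores.}
\label{alg:estimator}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $n$ weighted pairs, degree $r$, cap $M$
\FOR{each observation $(i,C)$}
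\STATE $\hat\beta\gets$ the capped scores of $i$ for $(\beta)_1,\dots,(\beta)_d$
\ENDFOR
\STATE $\hat\Gamma\gets$ the average of $\hat\beta_1W_1^T+\hat\beta_2W_2^T$ over pairs
\STATE $\hat\Delta\gets$ the average of $x_{C_1}W_1^T+x_{C_2}W_2^T$ over pairs
\RETURN $\hat A=\hat\Gamma\hat\Delta^{-1}$ (or $0$ if $\hat\Delta$ is singular)
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:moment}, with $\|\Delta^{-1}\|\le D$ for some $D\ge1$. Suppose $|\beta_t|_1\le R$ and each $C_t$ is $L$-diffuse with size between $k$ and $k'$. Let $r\ge 1$, $\varepsilon$, and $K$ be as in Theorem~\ref{thm:score}(ii), and let $M=k'(r+1)K^r$. There is a constant $c=c(d,R)$ such that if $n\ge cD^2$, then with probability at least $0.9$,
\[
\|\hat A-A\|\le cD^2\left(\frac{M}{\sqrt n}+\frac{MR^{r+1}}{(r+1)!}+e^{-k}\right).
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $d$ and $R$. By \eqref{eq:moment}, the matrix $\Gamma=\sum_t\E[\beta_tW_t^T]$ equals $A\Delta$. In particular, $\|A\|=O(D)$. Conditioning on $(\beta_t,C_t,W_t)$ and applying Theorem~\ref{thm:score} gives
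\[
\|\E\hat\Gamma-\Gamma\|=O\left(\frac{MR^{r+1}}{(r+1)!}+e^{-k}\right),
\]
where the last term accounts for rejected sets. By Chebyshev's inequality, with probability at least $0.9$ we have both $\|\hat\Gamma-\E\hat\Gamma\|=O(M/\sqrt n)$ and $\|\hat\Delta-\Delta\|=O(1/\sqrt n)$. For $n\ge cD^2$, the second bound implies $\|\hat\Delta^{-1}\|\le2D$. The claim now follows from
\[
\hat A-A=\big(\hat\Gamma-\Gamma-A(\hat\Delta-\Delta)\big)\hat\Delta^{-1}.\qedhere
\]
\end{proof}

In the two-size design, both requirements hold automatically when small sets look like random parts of large ones. This covers sampling models. It also covers any recommender with diffuse slates from which an item is sometimes lost uniformly at random, even if the lost item is never recorded.

\begin{proposition}\label{prop:thinning}
Let $k<k'$, and let the sets $S$ of size $k'$ be $L$-diffuse. Suppose that at size $k$, the pair $(\theta,C)$ is distributed as $(\theta,S)$ with $S$ replaced by a uniformly random $k$-item subset. Then $C$ is $L$-diffuse, the population is size-neutral, and the matrix \eqref{eq:delta} satisfies $\|\Delta^{-1}\|\le32\kappa^2L^2k^2$.
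\end{proposition}

\begin{proof}
Diffuseness is preserved by dropping items and by mixing. Since $\E[x_C\mid\theta,S]=x_S$, the population is size-neutral and $\Delta$ is the expected covariance of $x_C$ given $S$. For a unit vector $v$, the variance formula for sampling without replacement gives
\[
v^T\Delta v=\frac12\left(\frac1k-\frac1{k'}\right)\E\big[(v^Tx_i-v^Tx_j)^2\big],
\]
where $i\ne j$ are uniformly random items of $S$. Given $x_j$, the polynomial $x\mapsto v^Tx-v^Tx_j$ has norm at least $1$. By Lemma~\ref{lem:small} and diffuseness, its absolute value at $x_i$ exceeds $1/(2\kappa L)$ with probability at least $1/2$. The expectation is therefore at least $1/(8\kappa^2L^2)$. Finally, $1/k-1/k'\ge1/(2k^2)$.
\end{proof}

\subsection{The Optimal Error}

Fix a distribution of choice sets at each of two sizes $k<k'$. An \emph{admissible population} consists of a context matrix $A$ and a joint distribution of $(\theta,C)$ at each size, such that $C$ has the given distribution, $|\theta+Ax_C|_1\le R$, and size neutrality holds. Given $n$ independent observations at each size, let $\mathrm{err}_n$ be the infimum of all $t$ for which some estimator satisfies $\|\hat A-A\|\le t$ with probability at least $0.9$ in every admissible population.

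\begin{theorem}\label{thm:minimax}
Fix $d\ge2$ and positive constants $L$, $R$, and $B$. As $n\to\infty$, let $k\to\infty$ with $k=n^{o(1)}$, and let $k<k'\le k^B$. For any $L$-diffuse distributions of choice sets of these sizes such that the matrix \eqref{eq:delta} satisfies $\|\Delta^{-1}\|\le k^B$,
\[
\mathrm{err}_n=\max\big\{n^{-1/2},\ \rho^{-\rho}\big\}^{1+o(1)},\qquad\rho=(d!\,k)^{1/d}.
\]
In particular, $\mathrm{err}_n=n^{-1/2+o(1)}$ if and only if \eqref{eq:threshold} holds.
\end{theorem}

The lower bound applies to every such distribution of choice sets, even if the estimator knows it. Its proof uses a converse to Theorem~\ref{thm:score}: on most sets, two groups of choosers with slightly different mean preferences behave identically. Let $e_1$ be the first standard basis vector, and define
\begin{gather*}
s=\big\lceil(d!\,(k+2d))^{1/d}\big\rceil+1,\qquad\eta=\frac{1}{4\cdot6^d\kappa L},\\
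\delta=\frac{1}{6ke^R}\left(\frac{\eta R}{s}\right)^{s}.
\end{gather*}

\begin{lemma}\label{lem:twins}
Let $C$ be $L$-diffuse of size $k$, and suppose $s\ge R$. On an event $\mathcal G$ of probability at least $3/4$, there are distributions $\pi^0_C$ and $\pi^1_C$ on $\{\beta:|\beta|_1\le R\}$, depending measurably on $C$, such that
\begin{align*}
\int p_\beta(i,C)\,d\pi^1_C&=\int p_\beta(i,C)\,d\pi^0_C\quad\text{for all }i\in C,\\
\int\beta\,d\pi^1_C&=\int\beta\,d\pi^0_C+\delta e_1.
\end{align*}
\end{lemma}

\begin{proof}
We will find a sum of exponentials that vanishes on $C$ but whose gradients on $C$ do not sum to zero. Its coefficients will give the two distributions.

Let $\tau=R/s\le1$, and define $u\colon\X\to\X$ by
\[
u_a(x)=\frac{\exp(\tau(x)_a)-1}{2\tau},\qquad a=1,\dots,d.
\]
Each $u_a$ has derivative at least $1/6$ in its variable. Hence $u(x_1)$ has conditional density at most $6^dL$ given $x_2,\dots,x_k$.

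Consider the following $k-1+2d$ homogeneous linear conditions on $G\in\Poly_{s-1}$:
\begin{gather*}
G(u(x_j))=0\quad(j=2,\dots,k),\\
\sum_{j\ge2}\nabla(G\circ u)(x_j)=0,\qquad\sum_{j\ge2}\nabla\big(u_1\cdot(G\circ u)\big)(x_j)=0.
\end{gather*}
The dimension of $\Poly_{s-1}$ exceeds $(s-1)^d/d!\ge k+2d$, so there is a solution with $\|G\|=1$. Gaussian elimination selects one as a measurable function of $x_2,\dots,x_k$. Let $\mathcal G$ be the event $|G(u(x_1))|>\eta^s$. By Lemma~\ref{lem:small} with degree bound $s$, it fails with probability at most $6^dL\kappa\eta=1/4$.

On $\mathcal G$, let
\[
h(x)=\pm\big(u_1(x)-u_1(x_1)\big)\,G(u(x)).
\]
This function vanishes at every item of $C$. Its gradients at $x_2,\dots,x_k$ sum to zero, and its gradient at $x_1$ is $\pm G(u(x_1))\nabla u_1(x_1)$. With the right choice of sign,
\[
\sum_{j\in C}\nabla h(x_j)=\lambda e_1,\qquad\lambda\ge\eta^s/6.
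\]

As a polynomial in $u$, the function $h$ has degree at most $s$ and norm at most $2$. Each $u_a$ is a combination of two exponentials whose coefficients have total absolute value $1/\tau\ge1$. Expanding, we obtain
\[
h(x)=\sum_bc_b\,e^{b^Tx},\qquad\sum_b|c_b|\le2\tau^{-s},
\]
where $b$ ranges over the vectors $\tau\gamma$ for multi-indices $|\gamma|\le s$. All of these satisfy $|b|_1\le R$. Set $w_b=c_bZ_C(b)$. Then
\[
\sum_bw_b\,p_b(i,C)=h(x_i)=0,\qquad\sum_bw_b\,b=\sum_{j\in C}\nabla h(x_j)=\lambda e_1.
\]

Summing the first identity over $i$ gives $\sum_bw_b=0$. So the positive and negative parts of $(w_b)$ have the same mass $w>0$, and $w\le ke^R\tau^{-s}$ because $Z_C(b)\le ke^R$. Normalize these parts to obtain $\pi^1_C$ and $\pi^0_C$, respectively. They produce the same choice probabilities, and their means differ by $(\lambda/w)e_1$, where $\lambda/w\ge\delta$. Replacing $\pi^1_C$ by a suitable mixture of $\pi^1_C$ and $\pi^0_C$ makes the difference exactly $\delta e_1$.
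\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $H=\min\{\frac12\log n,\ \rho\log\rho\}$. We must show that $\mathrm{err}_n=e^{-(1+o(1))H}$. Our assumptions give $H\to\infty$ and $\log k=o(H)$.

\emph{Upper bound.} Fix $0<\varepsilon<1$. Let $r$ be the smaller of $\lfloor(1-\varepsilon)\rho\rfloor-d$ and the least positive integer $r'$ with $r'\log r'\ge\frac12\log n$. Then
\[
\binom{r+d}{d}\le\frac{(r+d)^d}{d!}\le(1-\varepsilon)k.
\]
Also $r\to\infty$ and
\[
(1-\varepsilon-o(1))H\le r\log r\le(1+o(1))H,
\]
so $r=o(H)$. Apply Proposition~\ref{prop:upper} with $D=k^B$. The quantities $D$, $M$, and $R^{r+1}$ are all $e^{o(H)}$. We have $n^{-1/2}\le e^{-H}$ and $1/(r+1)!\le e^{-(1-\varepsilon-o(1))H}$. Since $d\ge2$, we also have $k\ge\rho\log\rho\ge H$ for large $n$. Thus $\mathrm{err}_n\le e^{-(1-\varepsilon-o(1))H}$, and $\varepsilon$ was arbitrary.

\emph{Lower bound from sampling noise.} Let $\theta=0$, and compare $A=0$ with $A=ae_1e_1^T$, where $a=1/(2\sqrt n)$. Both populations are admissible for large $n$. In the first, choices are uniform. In the second, the utilities $v_j=\beta^Tx_j$ lie in $[-a,a]$. By Hoeffding's lemma, the Kullback--Leibler divergence between them on one set is
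\[
\log\Big(\frac1{|C|}\sum_je^{v_j}\Big)-\frac1{|C|}\sum_jv_j\le\frac{a^2}2.
\]
The total over $2n$ observations is at most $1/4$. By Pinsker's inequality, the two datasets are within total variation distance $0.36$. An estimator with error below $a/2$ in both populations, each with probability $0.9$, would require distance at least $0.8$. Hence $\mathrm{err}_n\ge1/(4\sqrt n)$.

\emph{Lower bound from confounding.} For large $n$, Lemma~\ref{lem:twins} applies to the sets of size $k$. The variable $Y=(x_C)_1$ has a continuous distribution. Let $y$ be its median conditional on $\mathcal G$. Let $\sigma(C)$ be the sign of $Y-y$ on $\mathcal G$ and zero elsewhere, so that $\E_k\sigma(C)=0$. Exchange $\pi^0_C$ and $\pi^1_C$ wherever $\sigma(C)=-1$, and let both be the point mass at zero wherever $\sigma(C)=0$.

We define populations $j=0,1$. At size $k'$, let $\beta=0$. At size $k$, toss a fair coin given $C$. On heads, draw $\beta$ from $\pi^j_C$. On tails, let $\beta$ be the negative of a draw from $\pi^0_C$. By Lemma~\ref{lem:twins}, the two populations produce the same distribution of observations. In population $j$, at size $k$,
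\[
\E[\beta\mid C]=\tfrac12\,j\,\delta\,\sigma(C)\,e_1.
\]
Give population $j$ the context matrix $A_j=\E_k[\beta x_C^T]\Delta^{-1}$ and the tastes $\theta=\beta-A_jx_C$. Then
\[
\E_k[\theta x_C^T]-\E_{k'}[\theta x_C^T]=\E_k[\beta x_C^T]-A_j\Delta=0,
\]
so both populations are admissible. We have $A_0=0$, while
\[
(A_1\Delta)_{11}=\frac\delta2\,\E_k[\sigma(C)Y]=\frac\delta2\,\E_k\big[\mathbf 1_{\mathcal G}\,|Y-y|\big].
\]

Given $x_2,\dots,x_k$, the event $|Y-y|\le1/(4Lk)$ confines $(x_1)_1$ to an interval of length $1/(2L)$. By diffuseness, this has probability at most $1/4$. Since $\Pr(\mathcal G)\ge3/4$, the last expectation above is at least $1/(8Lk)$. Using $\|\Delta\|\le d$ and $s=(1+o(1))\rho$, we conclude that
\[
\|A_1\|\ge\frac{\delta}{16dLk}=\rho^{-(1+o(1))\rho}.
\]
No estimator can distinguish the two populations, so $\mathrm{err}_n\ge\|A_1\|/2$.

The three bounds give the formula for $\mathrm{err}_n$. It equals $n^{-1/2+o(1)}$ exactly when $\rho\log\rho\ge(\frac12-o(1))\log n$. This is equivalent to $\rho\ge(1-o(1))\log n/(2\log\log n)$, which is \eqref{eq:threshold}.
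\end{proof}

The last pair of populations cannot be distinguished with any amount of data. Under size neutrality alone, two fixed sizes therefore leave a real ambiguity in $A$, though one that shrinks faster than any power of $1/k$. The construction does not rely on extreme tastes, since $\|A_1\|\le\delta\sqrt d\,k^B\to0$. It also gives $\theta$ the same mean at both sizes whenever $x_C$ has the same mean at both.

\section{Discussion}

Under our assumptions, observational choices reveal whether a choice set changed a person's preferences or was selected to match them. They also reveal how much matching took place. In a sampling model, once $A$ is known, \eqref{eq:idea} and Lemma~\ref{lem:moments} determine $\E[\theta\bar x_\mu^T]$. Tomlinson and Benson~\cite{tomlinson2020} proposed using fitted context effects to detect a supposedly impartial party that caters to its users. The covariance between $\theta$ and $\bar x_\mu$ measures this catering with true context effects removed.

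Our assumptions have real content. Scores rely on logit noise and on utilities that are linear in continuous features, so binary features are not covered. Neither are context effects that do not act through the preference coefficients. Size neutrality is plausible when size is set by a page layout experiment or by random stock-outs. It is doubtful when demanding users apply more filters, and in that case the two-choice design is the better option. Our rates are asymptotic with $d$ fixed, the constants are large, and we have not evaluated the estimator on data.

Two theoretical questions remain. First, the lower bound in Theorem~\ref{thm:minimax} ranges over all size-neutral populations. Sampling models satisfy many further restrictions, and we do not know whether these permit smaller choice sets. Second, Theorem~\ref{thm:identify} identifies nonlinear and relational context functions but gives no rate for estimating them. Scores reduce this task to a linear inverse problem, which suggests a route to learning such effects without specifying their form in advance.

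\end{document}
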